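# Spurious criticality of hierarchical upsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large lattice configurations are often generated from small ones by alternately doubling the lattice and relaxing it locally, and the output is then validated by finite-size scaling. We analyze the hierarchical upsampling scheme of Chen, Huang, Novoselov and Li for the planar Ising model in the limit of many iterations. At every temperature the output has no long-range order, and its magnetization is governed by an exponent $\Delta$ that is analytic in the temperature. When $\Delta<1$, the snapshots pass the usual magnetic tests of criticality and have a non-Gaussian scaling limit, but the slope of the Binder cumulant stays bounded. The true transition appears only through the patch side $\ell$. For fully equilibrated patches, $\Delta$ is of order $\ell$ above $T_c$, lies between a constant and $O(\log\ell)$ at $T_c$, and is exponentially small in $\ell$ at every $T<T_c$. We also prove that no finite-range upsampler leaves an Ising Gibbs measure invariant.

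## I. Introduction

A learned macroscopic model inherits the statistics of its training snapshots. When only small systems can be simulated, large snapshots must be manufactured. Chen, Huang, Novoselov and Li [1] do this by repeatedly replicating each spin into a block and running the true dynamics on overlapping patches. They test the resulting models by fitting Ising critical exponents, and they caution that the snapshots may degrade after many iterations.

Several related constructions exist. Inverse Monte Carlo renormalization [2] and its neural versions [3–5] fit an upsampling rule at criticality, and cascade upscaling [6] adds rethermalization at each level. The evidence for these methods is numerical. In particular, Rançon et al. [5] observe an excellent collapse of the magnetization distribution, together with exponents that depend slightly on the rule.

Layered circuits are known to produce power laws. For tensor networks and their stochastic analogues, the exponents are eigenvalues of a finite transfer operator [7,8]. Without spatial interactions one obtains expansion–modification systems [9] and broadcasting on trees, where global memory undergoes the Kesten–Stigum transition [10,11]. These theories take the rule as given and do not relate its exponents to a target Gibbs measure.

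The scheme of [1] is different, because its rule is the physical dynamics at a chosen temperature. This suggests a question: *what does the scheme converge to, and does its limit know the phase diagram of the model?*

In this work, we answer this question for the planar Ising model in zero field. We first determine the scaling limit of the magnetization at fixed patch size and show that it has no singularity at $T_c$. We then show that the dependence of its exponent on the patch size separates all three temperature regimes. The hardest step is a phase-selection estimate for random boundary conditions, valid throughout $T<T_c$. Finally, we show that no other finite-range rule can be exact.

Section II defines the scheme and Section III states the results. Notation and cited facts are collected in Appendix A, and the proofs are in Appendices B and C.

## II. METHODOLOGY

### A. Hierarchical upsampling scheme

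We consider the Ising weight $\exp(J\sum_{x\sim y}\sigma_x\sigma_y)$ with $J=1/T$ and $0<T<\infty$. Fix a patch side $\ell=2a\ge4$ and a relaxation time $\tau\in(0,\infty]$.

The *patches* are the squares $z+\{-a+1,\dots,a-1\}^2$ with $z\in a\mathbb Z^2$. As in [1], the stride is half a patch. A patch has *colour* $1,2,3,4$ when $z/a$ is congruent to $(1,1),(0,0),(1,0),(0,1)$ modulo $2$, respectively. The *frame* $F_i$ is the complement of the patches of colour $i$.

**Algorithm 1.** Start from a random configuration $\sigma^0$ on a torus whose side $L_0$ is a multiple of $\ell$. Obtain $\sigma^{k+1}$ from $\sigma^k$ in two steps.

1. **Upsample.** Double the torus and give each site $x$ the spin of its *parent* $\lfloor x/2\rfloor$.
2. **LocalRelax.** For $i=1,2,3,4$, freeze $F_i$ and run rate-one heat-bath Glauber dynamics for time $\tau$ in every patch of colour $i$.

For $\tau=\infty$, each patch is resampled from its conditional Gibbs measure. The shared frozen frames and the order of the colours are our conventions. We write $L=2^kL_0$, and $M=M_k$ for the mean spin of $\sigma^k$.

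### B. Transfer operator for patch averages

*Patch averages.* Let $\theta_x$ denote translation by $x$. For a local function $f$, let $A_k(f)$ be the average of $\theta_xf(\sigma^k)$ over $x\in\ell\mathbb Z^2$. The closure variables of [1] have this form. So does the magnetization: $M_k=A_k(m)$, where $m$ is the mean spin in $[0,\ell)^2$.

*The operator.* Let $Q$ be the Markov operator of one iteration on $\mathbb Z^2$. It satisfies $Q\theta_{2x}=\theta_xQ$ for $x\in a\mathbb Z^2$. Following the idea of [7], define

$$Sf=\tfrac14\sum_{e\in\{0,1\}^2}\theta_{ae}Qf=Q\bar f,\qquad \bar f=\tfrac14\sum_{e\in\{0,1\}^2}\theta_{\ell e}f .$$

For $k$ at least some $k_0$, depending on the support of $f$,

$$\mathbb E[A_{k+1}(f)\mid\sigma^k]=A_k(Sf).\tag{1}$$

A *coboundary* is a finite sum of terms $g-\theta_xg$, with $g$ local and $x\in\ell\mathbb Z^2$. Patch averages vanish on coboundaries, so we write $f\equiv g$ when $f-g$ is one. Parity of a function refers to the global spin flip.

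**Proposition 1.** *There are $\lambda\in(0,1)$, a nonzero odd increasing local function $\psi$ with $S\psi\equiv\lambda\psi$, and a linear functional $\rho$ with $\rho(m)=1$, such that*

$$\lambda^{-n}S^nf\longrightarrow\rho(f)\,\psi$$

*modulo coboundaries for every odd local $f$. If such an $f$ is nonzero and increasing, then $\rho(f)>0$. The number $\lambda$ is real analytic in $T$, continuous in $\tau\in(0,\infty]$, and tends to $1$ as $\tau\to0$.*

We define the exponent of the scheme by $\Delta=-\log_2\lambda\in(0,\infty)$.

## III. RESULTS

### A. Fixed patch size

Let $U=1-\mathbb EM^4/\bigl(3(\mathbb EM^2)^2\bigr)$ be the Binder cumulant.

**Theorem 1.** *Fix $T,\ell,\tau$ and any initial law, and let $k\to\infty$.*

*(i) We have $(\mathbb E|M|)^2\asymp\mathbb EM^2$, and*

$$\mathbb EM^2\asymp\begin{cases}L^{-2\Delta},&\Delta<1,\\ L^{-2}\log L,&\Delta=1,\\ L^{-2},&\Delta>1.\end{cases}$$

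*(ii) If $\Delta<1$, there is a random variable $W$ such that $L^\Delta A_k(f)\to\rho(f)W$ for every odd local $f$, almost surely and in every $p$-th mean. In particular, $L^\Delta M\to W$. As $x\to\infty$,*

$$-\log\mathbb P(|W|>x)\asymp x^{2/\Delta}.$$

*(iii) If $\Delta<1$ and $\sigma^0$ is Gibbs distributed at temperature $T$, then $U$ and $dU/dT$ converge to finite limits.*

When $\Delta<1$, part (ii) shows that $|W|$ is not constant. The susceptibility $L^2\operatorname{Var}|M|/T$ therefore grows like $L^{2-2\Delta}$. Finite-size scaling fits return $\beta/\nu=\Delta$ and $\gamma/\nu=2-2\Delta$, and hyperscaling holds automatically. For $\Delta=1/8$ the tail exponent is $16$, as for the true critical field [12]. Part (iii) tells the two apart: the Binder slope returns $1/\nu\le0$, whereas the Ising value is $1$.

There is also a consequence for learning. The instantaneous Glauber drift of $M$ equals $A_k(f)$ for an odd local $f$. When $\Delta<1$, it therefore equals $\rho(f)M+o(L^{-\Delta})$ in mean square. This remains true after conditioning on any latent state that contains $M$. A regression on these snapshots thus targets an asymptotically linear drift.

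### B. Large patches

We next give the simulator enough time to equilibrate each patch. Let $\mu^+$ be the plus phase and $m^*$ its magnetization.

**Theorem 2.** *Let $\tau=\infty$. There are $c,C>0$, depending only on $T$, such that for all large $\ell$,*

$$\begin{aligned}c\ell&\le\Delta\le C\ell &&\text{if }T>T_c,\\ c&\le\Delta\le C\log\ell&&\text{if }T=T_c,\\ e^{-C\ell}&\le\Delta\le e^{-c\ell}&&\text{if }T<T_c.\end{aligned}$$

*For $T<T_c$ and $n\ge1$, the mean magnetization after $n$ iterations on $\mathbb Z^2$, started from $\mu^+$, satisfies*

$$m^*(1-e^{-c\ell})^n\le\mu^+(S^nm)\le(1-e^{-C\ell})^{n-1}.\tag{2}$$

By (2), patches of side of order $\log\log L$ are necessary and sufficient to preserve the order under magnification by a factor $L$.

Theorem 2 and the continuity in Proposition 1 give the following.

**Corollary.** *Let $\Delta_0>0$.*

*(a) For every $T>T_c$ and all large $\ell$, some finite $\tau$ gives $\Delta=\Delta_0$.*

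*(b) For $\tau=\infty$, there are temperatures $T_\ell\to T_c$ at which $\Delta=\Delta_0$.*

*(c) At $T_c$, for all large $\ell$, $\Delta$ takes every value in $(0,c)$ as $\tau$ varies.*

In particular, the Ising values $\beta/\nu=1/8$ and $\gamma/\nu=7/4$ can be reproduced exactly at any paramagnetic temperature.

The low-temperature bound rests on the next estimate. Let $P=\{1,\dots,\ell-1\}^2$, and let $\mu_P^b$ be the Gibbs measure in $P$ with boundary condition $b$.

**Proposition 2.** *Let $T<T_c$ and $\delta>0$. Apply Upsample to a sample of $\mu^+$, and let $b$ be its restriction to $\partial P$. There is $c>0$ such that, for large $\ell$,*

$$\mathbb E\,\mu_P^b(\text{some minus path has diameter at least }\delta\ell)\le e^{-c\ell}.$$

Near $T_c$ this boundary condition has only a weak bias. It is not Gibbs distributed, and it does not dominate the plus phase, as is assumed in [13]. The analysis of symmetric random boundary conditions in [14] requires very low temperature.

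### C. General upsamplers

A *finite-range upsampler* on $\mathbb Z^2$ computes the output spin at $x$ from the input spins within a bounded distance of $x/2$ and from i.i.d. noise variables within a bounded distance of $x$. We require the rule to be periodic under some $2p\mathbb Z^2$, but not to be monotone or symmetric. This class contains every convolutional network followed by a bounded number of parallel local updates.

**Theorem 3.** *For $0<T<\infty$, no finite-range upsampler leaves a zero-field planar Ising Gibbs measure invariant.*

## IV. DISCUSSION

Power laws, hyperscaling and a size-independent non-Gaussian histogram are produced by the cascade itself, so they cannot certify that its output is critical. The Binder slope and the dependence on the patch size are more informative tests.

These results do not contradict the exponent fits in [1]. Those fits use at most two doublings and are made on the trained stochastic differential equation. Our theorems concern the snapshots after many doublings.

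The main gap is at criticality. We have not shown that $\Delta$ stays bounded as $\ell\to\infty$ at $T_c$, nor whether it tends to $1/8$. That would require understanding how a critical patch responds to a replicated critical boundary condition. We have also not treated nonzero fields or the alloy scheme of [1].

## Appendix A: Notation and Symbols

| Symbol | Meaning |
|---|---|
| $\Lambda(x,r)$, $\Lambda_r$ | Box of radius $r$ about $x$, or about $0$; distances use the sup norm |
| $\partial P$ | Sites outside $P$ with a neighbour in $P$ |
| $f(+)$ | Value of $f$ on the all-plus configuration |
| $f\succeq g$ | $f-g$ is increasing modulo coboundaries |
| $\phi$ | Fortuin–Kasteleyn (FK) measure of the Ising model |

We use the GKS and FKG inequalities, the Edwards–Sokal coupling, and the following facts.

**(F1)** In a finite ferromagnet with arbitrary external field $g$, the difference $\langle\sigma_o\mid\sigma_H=+\rangle_g-\langle\sigma_o\mid\sigma_H=-\rangle_g$ is largest at $g=0$ [15].

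**(F2)** For $T>T_c$, the wired FK probability that $0$ is connected to the boundary of $\Lambda_r$ is at most $e^{-cr}$ [16]. This probability equals the magnetization at $0$ with plus boundary. For $T<T_c$, duality gives the same bound for dual-open paths under any boundary condition.

**(F3)** At $T_c$, a rectangle of bounded aspect ratio has an open FK crossing with probability at least $c$, under any boundary condition imposed at a distance comparable to its size. The same holds for dual crossings [17].

**(F4)** Attractive single-spin-flip dynamics preserves positive association [18]. Hence the output of one iteration is positively associated given its input.

**(F5)** Consider a zero-field ferromagnet with coupling $J^*$. Let $\Gamma$ be a random edge set with weight $(\tanh J^*)^{|\Gamma|}$, conditioned to have $I$ as its set of odd-degree vertices. Then

$$\mathbb P(\text{each component of }\Gamma\text{ contains an even number of points of }B)\le\frac{\langle\sigma_B\rangle\langle\sigma_{I\triangle B}\rangle}{\langle\sigma_I\rangle}.$$

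To see this, view $\Gamma$ as the odd part of a random current, add an independent sourceless current, and apply the switching lemma [19]. We also use the Gaussian inequality [20]: for $v\in B$,

$$\langle\sigma_B\rangle\le\sum_{v'\in B\setminus\{v\}}\langle\sigma_v\sigma_{v'}\rangle\langle\sigma_{B\setminus\{v,v'\}}\rangle .$$

**(F6)** Suppose a matrix maps every nonzero point of a closed pointed cone into the interior of that cone. Then its spectral radius is a simple eigenvalue that exceeds all others in modulus. The right eigenvector is interior, and the left eigenvector is positive on the nonzero points of the cone [21].

## Appendix B: Theoretical Analysis

### Proof of Proposition 1

*1. Finite-dimensional reduction.* Each colour enlarges the support of a function by at most $\ell$, and Upsample halves it. Thus, for $w\ge6\ell$, $S$ maps functions supported in $\Lambda_w$ to functions supported in $\Lambda_{w-1}$.

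Put $\mathcal R=\mathbb Z^2$ if $\tau<\infty$, and $\mathcal R=\{y:y_1\in a\mathbb Z\text{ or }y_2\in a\mathbb Z\}$ if $\tau=\infty$. In the second case the first colour erases everything off $F_1$. In both cases, therefore, $Sf$ depends only on spins in $\mathcal R$.

The operator $S$ preserves coboundaries. Indeed, $S\theta_{\ell j}f=\frac14\sum_e\theta_{a(e+j)}Qf$, and $a(e+j)$ runs through the same classes modulo $\ell\mathbb Z^2$ as $ae$.

Let $\mathcal V$ be the space of odd functions of the spins in $\mathcal R\cap\Lambda_{6\ell}$, modulo coboundaries. It is $S$-invariant, and the iterates of every odd local function eventually lie in it.

The increasing functions define a polyhedral cone $\mathcal K\subset\mathcal V$. It is pointed, because coboundaries vanish at $+$ while every nonzero odd increasing $f$ has $f(+)>0$. The function

$$u=\sum_{y\in\mathcal R\cap[0,\ell)^2}\sigma_y$$

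is interior to $\mathcal K$, since any function becomes increasing after adding a large multiple of the sum of its variables.

*2. Strict positivity.* We claim that $Sf\succeq cu$ for every nonzero odd increasing local $f$, with $c=c(f)>0$.

Choose a site $x$ and a configuration $\zeta$ at which raising $\sigma_x$ strictly increases $f$. Let $P'$ be the last patch of the sweep that contains $x$. If $P'$ has colour 1, put $P_1=P'$ and $z=x$. Otherwise $\partial P'$ contains a site $z$ that lies in a colour-1 patch $P_1$ and is not updated between $P_1$ and $P'$. For patches centred at $(0,0)$, $(a,0)$ and $(0,a)$, take $z=(a,1)$, $(a,a)$ and $(a,a)$, respectively.

Run the monotone coupling from two ordered configurations that differ at a site $y\in\partial P_1$. If $\tau<\infty$, we also allow $y\in P_1$. If $\tau=\infty$, follow each monotone resampling by one unit of Glauber time, which changes neither law.

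At each update, both spins become $+$ with positive probability, and likewise $-$. They disagree with positive probability whenever a neighbour disagrees. So with positive probability the disagreement travels from $y$ to $z$ and then to $x$, while all other spins in the support of $f$ end equal to $\zeta$ in both copies. On this event the two values of $f$ differ.

Hence $Qf$ is strictly increasing in the parent of each such $y$. These parents represent every class of $\mathcal R$ modulo $a\mathbb Z^2$. Averaging over the four shifts proves the claim.

*3. Conclusion.* Fact (F6) gives $\lambda$, $\psi$, $\rho$ and the convergence. Step 2 gives the positivity of $\rho$. The output can be any configuration on the support of $\bar\psi$, so $\lambda\psi(+)=S\psi(+)<\psi(+)$ and $\lambda<1$.

The matrix of $S$ is analytic in $T$, and therefore so is its simple eigenvalue $\lambda$. Finally, $\lambda$ is also the spectral radius of $S$ on all odd functions supported in $\Lambda_{6\ell}$, modulo coboundaries. This matrix is continuous in $\tau\in[0,\infty]$, and at $\tau=0$ it fixes $m$. ∎

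### Proof of Theorem 1

Constants in this proof may depend on $T,\ell,\tau$. For each class modulo coboundaries we use a representative whose sup norm is comparable to the norm of the class.

*1. Second moment.* Let $X_j(f)=A_j(f)-A_{j-1}(Sf)$. By (1), these are martingale increments, and

$$A_k(f)=A_{k_0}(S^{k-k_0}f)+\sum_{j=k_0+1}^kX_j(S^{k-j}f).\tag{3}$$

Given $\sigma^{j-1}$, the variable $X_j(f)$ is an average of order $4^j$ centred, bounded, finitely dependent terms. Split them into boundedly many independent families. The inequalities of Hoeffding and Hölder then give

$$\mathbb E[e^{sX_j(f)}\mid\sigma^{j-1}]\le\exp\bigl(Cs^2\|f\|^24^{-j}\bigr).\tag{4}$$

Since $\|S^nm\|\le C\lambda^n$, we obtain $(\mathbb EM_k^4)^{1/2}\le Cv_k$, where $v_k=\sum_{j\le k}\lambda^{2(k-j)}4^{-j}$.

For the lower bound, the proof of Proposition 1 gives $S^nm\succeq c\lambda^nu$ for all $n\ge0$. Each output spin takes either value with conditional probability at least $c$. By (F4),

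$$\operatorname{Var}\bigl(A_j(S^nm)\mid\sigma^{j-1}\bigr)\ge c\lambda^{2n}\operatorname{Var}\bigl(A_j(u)\mid\sigma^{j-1}\bigr)\ge c'\lambda^{2n}4^{-j}.$$

Orthogonality in (3) yields $\mathbb EM_k^2\asymp v_k$. Summing the geometric series gives the three cases. The fourth-moment bound and Hölder's inequality give the claim about $\mathbb E|M|$.

*2. Limit and tails.* Assume $2\lambda>1$. By (4), the martingale $W_k=\lambda^{-k}A_k(\psi)$ converges to a limit $W_\infty$. Given $\sigma^k$, the difference $W_\infty-W_k$ is sub-Gaussian with variance parameter $C(2\lambda)^{-2k}$.

Multiply (3) by $\lambda^{-k}$. As $k\to\infty$, the $j$-th summand converges to $\rho(f)\lambda^{-j}X_j(\psi)$. It is dominated by $C\lambda^{-j}\max_g|X_j(g)|$, where $g$ runs over a fixed basis. The $p$-norm of this bound is at most $C_p(2\lambda)^{-j}$, which is summable. Dominated convergence proves the limit in (ii), with $W=L_0^\Delta W_\infty$.

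For the tails, note that $|W_k|\le\psi(+)\lambda^{-k}$. Take the largest $k$ for which this bound is at most $x/2$. Then

$$\mathbb P(|W_\infty|>x)\le2\exp\bigl(-cx^2(2\lambda)^{2k}\bigr)\le2e^{-c'4^k},\qquad 4^k\asymp x^{2/\Delta}.$$

Conversely, take the smallest $k$ with $\psi(+)\lambda^{-k}\ge2x$. By (F4), $\sigma^k$ is all plus with probability at least $e^{-C4^k}$. On that event, $W_\infty>x$ with probability at least $1/2$ when $x$ is large.

*3. Binder slope.* Continue all expectations analytically to a small complex neighbourhood of $T$ on which $\frac12<|\lambda|<1$.

For odd $f$, the bound $\|S^nf\|\le C|\lambda|^n\|f\|$ persists there, because $\lambda$ is simple and dominant. For even $f$, we have $\|S^nf\|\le C\|f\|$. Indeed, $S1=1$, and $S$ strictly contracts the oscillation of functions on any fixed invariant box. The contraction holds at real $T$ because the all-plus output has probability bounded below, and it persists nearby.

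Let $f_1,\dots,f_p$ be supported in a fixed box, with $n$ of them odd and the others even. We show by induction on $p$ that

$$\Bigl|\mathbb E\prod_iA_k(f_i)\Bigr|\le C|\lambda|^{kn}\prod_i\|f_i\|.\tag{5}$$

Put $N_k=(L/\ell)^2$. For large $k$, the moment–cumulant formula gives

$$\mathbb E\Bigl[\prod_iA_k(f_i)\Bigm|\sigma^{k-1}\Bigr]=\sum_\pi\prod_{B\in\pi}N_k^{1-|B|}A_{k-1}(g_B),$$

where $\pi$ runs over the partitions of $\{1,\dots,p\}$. Here $g_B$ is a sum of conditional cumulants of translates of $(f_i)_{i\in B}$. Only finitely many are nonzero, by finite dependence. So $g_B$ is local and multilinear, its parity is the product of the parities, and $g_{\{i\}}=Sf_i$. The identity extends analytically to complex $T$.

A partition into $p-s$ blocks carries a factor $C4^{-ks}$ and lowers the number of odd functions by at most $2s$. By induction, the terms with $s\ge1$ contribute at most $C|\lambda|^{kn}(2|\lambda|)^{-2k}\prod_i\|f_i\|$. Iterate the remaining term, using the bounds on $S^n$. Since $\sum_k(2|\lambda|)^{-2k}<\infty$, this proves (5).

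Thus the analytic functions $\lambda^{-pk}\mathbb EM_k^p$ are uniformly bounded, and they converge on the real axis by (ii). By Vitali's theorem their derivatives converge too. Take $p=2,4$ and use $\mathbb EW^2>0$. ∎

### Proof of Theorem 2

Constants now depend only on $T$. The functions $\bar f$ below are supported in $\Lambda_{7\ell}$. The number of patches that influence this box is bounded independently of $\ell$.

*1. Shrinking a disagreement.* Choose radii with $r_1+r_2+r_3<a/2$, and set

$$D_0=\mathbb Z^2,\qquad D_i=\{x:\operatorname{dist}(x,D_{i-1}\cap F_i)\le r_i\}.$$

The set $D_1\cap F_2$ lies within distance $r_1$ of the points $(a,0)$ and $(0,a)$ modulo $\ell$. The set $D_2\cap F_3$ lies within distance $r_1+r_2$ of $(0,a)$ modulo $\ell$. These last points are the centres of colour 4, so $D_3\cap F_4=\emptyset$.

Suppose two copies agree off $D_{i-1}$ before colour $i$. In a patch $P$ of that colour, their boundary conditions differ only on $Y=D_{i-1}\cap\partial P$. We try to couple them on $H=P\setminus D_i$, which is at distance more than $r_i$ from $Y$. If this succeeds in all relevant patches for $i=1,2,3$, then colour 4 makes the copies agree on $\Lambda_{7\ell}$.

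*2. Lower bounds on $\Delta$ for $T\ge T_c$.* Take $r_i=\lfloor a/10\rfloor$. Start the copies from all plus and all minus. Before colour $i$, reset $D_{i-1}\cap F_i$ to plus in the first copy and to minus in the second. By monotonicity, this can only increase the difference of the expectations of $\bar\psi$.

We bound the total variation distance on $H$ by an FK connection probability, in the spirit of [22]. Contract $Y$ to one vertex $o$, and treat the other boundary spins as a field. Choose the field at $o$ so that $\sigma_o$ is unbiased. The required distance then equals $\mathbb E|\mathbb E[\sigma_o\mid\sigma_H]|$.

The inner variable has mean zero. By monotonicity and (F1), its range has length at most $2q$, where $q=\phi(Y\leftrightarrow H)$ on the graph $P\cup Y$ with $Y$ and $H$ each contracted. The distance is therefore at most $q$.

A path from $Y$ to $H$ visits a site at distance $\lfloor r_i/2\rfloor$ from $Y$. The box of radius $r_i/4$ about that site avoids $Y\cup H$. For $T>T_c$, (F2) gives $q\le C\ell^2e^{-c\ell}$. At $T_c$, surround these sites by boundedly many annuli that avoid $Y\cup H$. Then (F3) and FKG give $q\le1-c$.

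The whole coupling thus fails with probability $\epsilon\le C\ell^2e^{-c\ell}$, respectively $\epsilon\le1-c$. Since $2\lambda\psi(+)=S\psi(+)-S\psi(-)\le2\epsilon\psi(+)$, we get $\lambda\le\epsilon$.

*3. Upper bounds on $\Delta$ for $T\ge T_c$.* Let $P=\{1,\dots,\ell-1\}^2$, $x=(a,a)$ and $y=(1,1)$. The site $x$ lies in no other patch. Raising the boundary spin at $(0,1)$, whose parent is $0$, raises the mean of $\sigma_x$ by at least

$$2\kappa:=c\min_b\operatorname{Cov}_P^b(\sigma_x,\sigma_y).$$

Hence $Q\sigma_x\succeq\kappa\sigma_0$ and $S\sigma_x\succeq\frac\kappa4\sigma_x$. Applying $\rho$ gives $\lambda\ge\kappa/4$.

We claim that the minimum is attained at $b=+$. Use duplicate variables [23]: take independent copies $\sigma,\sigma'$ and let $D$ be the set where they differ. Given $D$, the spins $(\sigma-\sigma')/2$ form a free Ising model on $D$ with coupling $2J$. So the covariance equals $2\,\mathbb E^b\langle\sigma_x\sigma_y\rangle_D$, where the integrand is zero unless $x,y\in D$ and is increasing in $D$ by GKS.

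The law of $D$ is proportional to $Z_D^{\rm free}Z^b_{P\setminus D}$, with both partition functions at coupling $2J$. For $b=+$ this weight is log-supermodular. Indeed, adding a site multiplies either partition function by twice the expectation of the hyperbolic cosine of its local field, and by GKS this increases with the set.

The ratio $Z^b_{P\setminus D}/Z^+_{P\setminus D}$ is the wired FK probability that no open path joins boundary sites of opposite signs. It is therefore increasing in $D$, and FKG proves the claim.

By FKG again, the plus covariance is at least the wired probability that $x$ and $y$ are connected to each other but not to $\partial P$. Opening one path and closing all edges that leave it gives $\kappa\ge e^{-C\ell}$.

At $T_c$, build an open path along the diagonal and a dual circuit around it from $O(\log\ell)$ crossings of rectangles that shrink geometrically towards the corner. Keep each rectangle at a distance comparable to its size from $\partial P$ and from the rectangles of the opposite type, and fix boundedly many edges near the corner. Then (F3) and FKG give $\kappa\ge\ell^{-C}$.

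*4. Lower bound on $\Delta$ for $T<T_c$.* Let $f$ be an odd increasing function of the spins in $\mathcal R\cap\Lambda_{6\ell}$. Then $\bar f$ depends on $O(\ell)$ spins. By (F4), these are all minus after one iteration with probability at least $e^{-C\ell}$. Hence

$$Sf(+)\le(1-e^{-C\ell})f(+).$$

Taking $f=\psi$ bounds $\lambda$. Iterating from $f=Sm$ gives the upper bound in (2).

*5. Upper bound on $\Delta$ for $T<T_c$.* We first show that one iteration, started from $\mu^+$ or from all plus, has a law within total variation distance $\epsilon=e^{-c\ell}$ of $\mu^+$ on $\Lambda_{7\ell}$. We apply Step 1, taking as second copy a stationary run of LocalRelax with law $\mu^+$.

We use two standard observations.

- Suppose boundary conditions $b\le b'$ agree off $Y$. In a monotone coupling, reveal the minus clusters of the lower configuration that touch $Y$, together with their neighbours. The remaining region has the same boundary condition in both copies, so the copies can be made equal there.
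- Under $\mu^+$, a minus path avoids the infinite FK cluster and is therefore surrounded by a dual-open circuit. By (F2), a patch contains a minus path of diameter $r$ with probability at most $C\ell^2e^{-cr}$.

For colour 1, take $r_1=2\delta\ell$ and couple both copies with $\mu_P^+$. By Proposition 2 and the two observations, this fails with probability at most $e^{-c\ell}$.

For $i=2,3$, we have $|Y|\le Cr_{i-1}$. Let $b^-$ be the boundary condition of the stationary copy with $Y$ set to minus. This changes probabilities in the patch by a factor of at most $e^{4J|Y|}$. Coupling both copies with $\mu_P^{b^-}$ therefore fails with probability at most $C\ell^2\exp(Cr_{i-1}-cr_i)$. Take $r_i=C'r_{i-1}$ with $C'$ large, and then take $\delta$ small enough for Step 1. This proves the total variation bound.

Consequently, every odd increasing $f$ supported in $\Lambda_{6\ell}$ satisfies

$$\mu^+(Sf)\ge\mu^+(f)-2\epsilon f(+),\qquad Sf(+)\le\mu^+(f)+2\epsilon f(+).$$

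Let $\vartheta=\min(m^*,1/2)$ and suppose $\epsilon\le\vartheta/6$. Then the property $\mu^+(f)\ge\vartheta f(+)$ passes from $f$ to $Sf$, and it holds for $f=m$. Thus

$$\mu^+(S^nm)\ge m^*(1-2\epsilon/\vartheta)^n.$$

This is the lower bound in (2). Since $\mu^+(S^nm)=O(\lambda^n)$, it also gives $\lambda\ge1-2\epsilon/\vartheta$. ∎

### Proof of Theorem 3

Let $Q$ be the Markov operator of the upsampler, and suppose $\mu Q=\mu$. Functions supported in a large enough box form a finite-dimensional $Q$-invariant space. Let $v=(N,N)$, with $N$ a large multiple of $p$. For $f,g$ in this space and $j\ge0$, independence of the noise gives

$$Q(f\cdot\theta_{2^{j+1}v}g)=Qf\cdot\theta_{2^jv}Qg.$$

Therefore

$$G_n:=\mu(\sigma_0\sigma_{2^nv})=\mu(Q^n\sigma_0\cdot\theta_vQ^n\sigma_0).$$

By the Cayley–Hamilton theorem for $Q\otimes Q$, the sequence $G_n$ satisfies a linear recurrence with constant coefficients. Every Gibbs measure is a mixture of $\mu^+$ and $\mu^-$ [24], so $G_n$ is the usual two-point function.

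For $T\ne T_c$, the sequence $G_n-(m^*)^2$ is positive and $O(e^{-c2^n})$ [25]. Its generating function is both rational and entire, so it is a polynomial. This contradicts positivity.

At $T_c$, the diagonal correlation is [25]

$$\mu(\sigma_0\sigma_{(r,r)})=\Bigl(\frac2\pi\Bigr)^r\prod_{j=1}^{r-1}\Bigl(1-\frac1{4j^2}\Bigr)^{j-r}.$$

The determinant $\det(G_{i+j})_{0\le i,j\le n}$ is thus a polynomial in $1/\pi$ with rational coefficients. A permutation $s$ contributes a nonzero term of degree $N\sum_i2^i2^{s(i)}$. By the rearrangement inequality, only the identity attains the top degree. Since $\pi$ is transcendental, none of these determinants vanishes. This rules out a linear recurrence. ∎

## Appendix C: Additional Proofs

We prove Proposition 2. We first show that a symmetrized boundary condition produces only short contours, by flipping the disorder together with the spins as in [26]. We then show that restoring the bias selects the plus phase.

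Assume $\delta\le1/10$ and that $\ell$ is large. Spin paths may also use the steps $\pm(1,1)$, which only strengthens the claim. The *contours* are the components of the set $\Gamma$ of dual edges that separate unequal neighbouring spins.

**Lemma 1.** *Let $E_{x,r}$ be events indexed by $x\in\partial P$ and integers $r\ge K$. Suppose that*

$$\mathbb P\Bigl(\bigcap_jE_{x_j,r_j}\Bigr)\le H e^{-c_0\sum_j r_j}$$

*whenever the boxes $\Lambda(x_j,10r_j)$ are disjoint. If $K\ge K_0(c_0,\eta)$, then the probability that at least $\eta\ell$ sites $x$ satisfy some $E_{x,r}$ is at most $He^{-c_0\eta\ell/800}$.*

*Proof.* Choose one radius for each such site, and select disjoint boxes greedily in decreasing order of radius. The doubles of the selected boxes cover all these sites, so $\sum r_j\ge\eta\ell/200$. A union bound gives

$$He^{-c_0\eta\ell/400}\Bigl(1+\sum_{r\ge K}e^{-c_0r/2}\Bigr)^{4\ell}.$$

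Take $K$ large. ∎

**Lemma 2.** *Let $R\subset P$ be a rectangle with at least $r$ sites on each side. Then $R$ contains a monochromatic path of diameter at least $r-1$. If it contains paths of both signs with diameter at least $s$, where $s\le r$, then $\Gamma$ contains a path in $R$ of diameter at least $s-3$.*

*Proof.* The first claim is the Hex theorem. For the second, let $C$ be the cluster in $R$ of the plus path, and let $C'$ be the component of $R\setminus C$ containing the minus path. Both $C'$ and $R\setminus C'$ are connected. The edges between them are therefore dual to a single curve, which passes from plaquette to plaquette along $\Gamma$.

If this curve had diameter less than $s-3$, all cut edges would lie in a box of diameter less than $s-2$. The rest of $R$ is connected, so one side of the cut would lie inside that box. This is impossible. ∎

**Lemma 3.** *For any boundary field in $[-1,1]$, any increasing $g$, and any neighbours $x,y\in P$, we have $\operatorname{Cov}(g,\sigma_x)\ge c\operatorname{Cov}(g,\sigma_y)$.*

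*Proof.* Let $h_x$ be the sum of the spins next to $x$. Conditioning on all spins except $\sigma_x$ gives $\operatorname{Cov}(g,\sigma_x)\ge\operatorname{Cov}(g,\tanh Jh_x)$. The function $\tanh(Jh_x)-c\sigma_y$ is increasing for $c=J/\cosh^2(4J)$. Apply FKG. ∎

### Proof of Proposition 2

We call an event *overwhelming* if it fails with probability at most $e^{-c\ell}$ for some $c>0$.

*1. A symmetric boundary condition.* Let $\omega$ be the FK configuration of the coarse plus phase. Let $\mathcal C\subset\partial P$ consist of the sites whose parents lie in its infinite cluster.

Divide $\partial P$ into *classes*. Each site of $\mathcal C$ is a class by itself, and the other sites are grouped by the finite cluster of their parent. Give the classes independent fair signs, and call the result $\xi$. Put

$$\mathcal C^-=\{x\in\mathcal C:\xi_x=-1\},\qquad b^h=\xi+2h\mathbf 1_{\mathcal C^-}\quad(0\le h\le1).$$

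Then $b^0=\xi$, and $b^1$ has the law of $b$.

A *hole* is a component of the complement of the infinite cluster. It is surrounded by a dual-open circuit. Apply Lemma 1, using (F2) in disjoint boxes, to the events that the parent of $x$ lies in a hole of diameter $r$. For each $\eta>0$, this gives $K_1(\eta)$ such that, overwhelmingly, at most $\eta\ell$ boundary sites have parents in holes of diameter at least $K_1$.

The classes of the other sites have diameter and cardinality $O(K_1)$. Suppose $F(\xi)$ changes by at most $1$ when one spin is flipped. Setting the exceptional sites to plus changes $F$ by at most $\eta\ell$. For such $\omega$, McDiarmid's inequality therefore gives

$$\mathbb P\bigl(|F-\mathbb E[F\mid\omega]|>3\eta\ell\bigm|\omega\bigr)\le2e^{-c\eta^2\ell/K_1}.\tag{6}$$

With $\eta=1$, the hole bound also shows that at least $2\ell$ boundary sites are within distance $O(K_1(1))$ of $\mathcal C$. The signs on $\mathcal C$ are independent. Hence, overwhelmingly, $|\mathcal C^-|\ge\theta\ell$ for some $\theta=\theta(T)>0$.

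*2. Flipping arcs is cheap.* Consecutive sites of $\partial P$ share a boundary plaquette. For an even set $B$ of boundary plaquettes, let $\xi^B$ be $\xi$ flipped on alternate arcs between the points of $B$. Let $Z(\xi)$ be the partition function in $P$.

We claim that for every $\alpha>0$ and all large enough $K$, overwhelmingly,

$$Z(\xi^B)\le e^{\alpha\ell}Z(\xi)\qquad\text{for all }B\text{ with }|B|\le8\ell/K.\tag{7}$$

Take $\eta=\alpha/(16J)$ and $F=(\log Z)/(2J)$. Flipping only the classes that lie entirely in the chosen arcs preserves the law of $\xi$ given $\omega$. This flip differs from $\xi^B$ on at most $\eta\ell+CK_1\ell/K\le2\eta\ell$ sites.

Two applications of (6) give $F(\xi^B)-F(\xi)\le8\eta\ell$, except with conditional probability $4e^{-c\eta^2\ell/K_1}$. There are at most $\exp(C\ell\log K/K)$ sets $B$. For $K$ large, a union bound proves (7).

*3. Contours are short.* Fix $\xi$ satisfying (7). Under $\mu_P^\xi$, the set $\Gamma$ has the law in (F5) on the dual square, with $\tanh J^*=e^{-2J}$ and with $I$ the set of sign changes of $\xi$. The dual model is above its critical temperature, so its susceptibility $\chi\ge1$ is finite.

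Let $B$ be any even set of at most $8\ell/K$ plaquettes. Apply the Gaussian inequality to $I\triangle B$ at an interior point of $B$. At the cost of a factor $\chi$, this replaces $B$ by a set that is no larger and has fewer interior points. Once only boundary plaquettes remain, we have $\langle\sigma_{I\triangle B}\rangle/\langle\sigma_I\rangle=Z(\xi^B)/Z(\xi)$. Thus (F5) and (7) give

$$\mu_P^\xi(\Gamma\text{ connects the points of }B\text{ in pairs})\le e^{\alpha\ell}\chi^{|B|}\langle\sigma_B\rangle.\tag{8}$$

If the points of $B$ have disjoint surrounding boxes, then GKS and (F2) bound $\langle\sigma_B\rangle$ by a product of factors exponentially small in their radii.

For $K\le r\le\ell$, let $E_{x,r}$ be the event that $\Gamma$ contains a path of diameter at least $r/4$ in $\Lambda(x,r)$. Call $x\in\partial P$ *bad* if some $E_{x,r}$ occurs.

A disjoint family in Lemma 1 has at most $4\ell/K$ members. For each member, choose two connected plaquettes at distance at least $r_j/4$, which can be done in $O(r_j^4)$ ways. Surround them by boxes of radius $r_j/10$. For $K$ large, (8) then verifies the hypothesis of Lemma 1 with $H=e^{\alpha\ell}$ and $c_0=c_0(T)$.

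Let $\mathcal G$ be the event that fewer than $\theta\ell/4$ sites are bad and no contour has diameter at least $\delta\ell/2$. Lemma 1, together with (8) for $|B|=2$, gives $\mu_P^\xi(\mathcal G^c)\le e^{(\alpha-c_2)\ell}$, where $c_2$ depends only on $T$ and $\delta$.

Now fix $\alpha=c_2/4$, and then fix $K\ge12$ large enough for Steps 2 and 3. Write $\mu_h=\mu_P^{b^h}$. The density of $\mu_h$ with respect to $\mu_0$ is at most $e^{16Jh\ell}$. So, overwhelmingly,

$$\mu_h(\mathcal G^c)\le e^{-2\alpha\ell}\qquad\text{for }0\le h\le h_0:=\min\{1,\alpha/(16J)\}.\tag{9}$$

*4. The boundary sees the bulk phase.* Let $\mathcal A^+$ be the increasing event that no minus path in $P$ has diameter at least $\delta\ell$, and let $\mathcal A^-$ be its spin flip. By Lemma 2, exactly one of them holds on $\mathcal G$.

Put $R_r=P\cap\Lambda(x,r)$, so that $R_{\ell-1}=P$. Let $f_x$ be the indicator that $R_K$ contains no minus path of diameter at least $K/2$.

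Suppose $x$ is not bad. By Lemma 2, for each $K\le r\le\ell-1$, exactly one sign has a path of diameter at least $r/2$ in $R_r$. That sign also has a path of diameter at least $r-1\ge(r+1)/2$, so it is the same for $r$ and $r+1$. Hence $f_x=1$ on $\mathcal A^+$ and $f_x=0$ on $\mathcal A^-$.

With $n=|\mathcal C^-|\ge\theta\ell$ and $N=\sum_{x\in\mathcal C^-}f_x$, it follows that

$$N\ge\tfrac34n\ \text{ on }\mathcal G\cap\mathcal A^+,\qquad N\le\tfrac14n\ \text{ on }\mathcal G\setminus\mathcal A^+.\tag{10}$$

*5. Restoring the bias.* Let $p(h)=\mu_h(\mathcal A^+)$ and $g(h)=\log\frac{p(h)}{1-p(h)}$. Both are increasing in $h$. If $h\le h_0$ and $|g(h)|\le\alpha\ell/2$, then (9) and (10) give

$$\operatorname{Cov}_h(\mathbf 1_{\mathcal A^+},N)\ge\tfrac14\,n\,p(1-p).$$

Let $x'$ be the neighbour of $x$ in $P$. The function $\sum_{y\in R_K}\sigma_y-f_x$ is increasing. By FKG and repeated use of Lemma 3,

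$$\operatorname{Cov}_h(\mathbf 1_{\mathcal A^+},f_x)\le C_K\operatorname{Cov}_h(\mathbf 1_{\mathcal A^+},\sigma_{x'}).$$

Since $p'(h)=2J\sum_{x\in\mathcal C^-}\operatorname{Cov}_h(\mathbf 1_{\mathcal A^+},\sigma_{x'})$, we obtain $g'(h)\ge c_3\ell$ in this range, for some $c_3>0$. Put $\alpha'=\frac12\min(\alpha,c_3h_0)$.

It remains to bound $g(0)$. The function

$$F(\xi)=\frac1{4J}\log\frac{\mu_P^\xi(\mathcal A^+)}{\mu_P^\xi(\mathcal A^-)}$$

is odd in $\xi$, so its mean given $\omega$ is zero. It changes by at most $1$ when one spin is flipped. Apply (6) with a new, smaller $\eta$. Overwhelmingly,

$$\mu_0(\mathcal A^+)\ge e^{-\alpha'\ell/2}\mu_0(\mathcal A^-).$$

By (9), these two probabilities sum to at least $1/2$. Hence $g(0)\ge-\alpha'\ell$.

The differential inequality now gives $g(1)\ge g(h_0)\ge\alpha'\ell$. Thus, overwhelmingly, $\mu_P^b(\mathcal A^+)\ge1-e^{-\alpha'\ell}$. Taking expectations completes the proof. ∎
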